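# Kernel Adjusted Conditional Density Estimation on Lognormal Multifractal Designs: A Transition at Dimension One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** *The kernel adjusted estimator of a conditional density smooths in the covariate with an estimate of the covariate's own law. We ask whether it remains consistent when this law has no density. We take Gaussian kernels, a fixed scale factor and a bandwidth $cn^{-\alpha}$ with $0<\alpha<1/3$. For almost every lognormal multifractal design on $[0,1]$ of dimension $s$, the estimator is $L^1$ consistent for all measurable conditional densities if and only if $s>1/2$. When $s\le 1/2$, a set of arbitrarily small design probability receives asymptotically all the weight along a subsequence. We also find the exact exponent of the variance on these designs. For every $s\in(0,1)$, the adjustment costs a power of the sample size.*

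**Key words :** Conditional Density Estimation, Adjusted Kernel, Universal Consistency, Singular Design, Gaussian Multiplicative Chaos.

**AMS Subject Classifications :** 62G07, 62G20, 60G57

## 1. Introduction

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of a pair $(X,Y)$. The law $\mu$ of $X$, called the design, is carried by $[0,1]$, and $Y$ has a conditional density $f(y|x)$. This does not require $X$ to have a density. We consider estimators of the form

$$\hat f_n(y|x)=\sum_{i=1}^n W_i(x)H_h(y-Y_i),\tag{1}$$

where $H_h=h^{-1}H(\cdot/h)$, and we measure their error by

$$R_n=\mathbb E\iint|\hat f_n(y|x)-f(y|x)|\,dy\,\mu(dx).$$

The classical weights, used by Rosenblatt in [11], are proportional to $K_h(x-X_i)$. Stone gave in [15] general conditions under which weights are consistent for every design. Kernel weights, including Gaussian ones, have this property (see [6]), and Györfi and Kohler treated conditional distributions in [8]. Recent results on fixed kernels under singular designs can be found in [12].

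Srihera and Stute proposed in [14] to take the kernel from the location-scale family of an estimate of the law of $X$. Eichner and Stute carried this over to regression in [7], and Chakhchoukh and Yahia to conditional densities in [4]. With $b=h/\sigma$ and $\theta_n$ the sample mean, the estimator of [4] is (1) with

$$W_i(x)=\frac{\sum_{j}K_h\big(\theta_n+\frac{x-X_i}{b}-X_j\big)}{\sum_{l}\sum_{j}K_h\big(\theta_n+\frac{x-X_l}{b}-X_j\big)}.\tag{2}$$

The theory in [4], [7] and [14] assumes a smooth design density. If $\mu$ is singular, the kernel in (2) becomes singular as $h\to0$, and results for fixed kernels no longer apply.

In this paper we ask how singular a design can be and still serve as its own kernel. We answer this for lognormal multifractal designs, which have full support, no atoms and any prescribed dimension $s\in(0,1)$. The threshold is $s=1/2$, and the estimator fails at the threshold itself.

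Near $x$, the weights form a product of two almost independent copies of the design. One is the kernel, which involves the scales from $1$ to $h$. The other is the design around $x$, which involves the scales from $h$ to $h^2$. By Kahane's criterion [9], such a product is nondegenerate exactly when $2(1-s)<1$. Beyond that point it freezes, in the sense of Derrida and Spohn [5] and of Carpentier and Le Doussal [3]. This suggests the threshold but proves neither direction. The weights are normalized, so degeneracy need not harm them, and consistency has to hold for a single realization of the design, which supplies both factors.

Section 2 contains a criterion valid for any design on $[0,1]$, the two halves of the threshold theorem, and the exponent of the variance. Section 3 compares the two estimators at the bandwidth used in [4].

## 2. Main Results

### 2.1. The weights and the designs

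Throughout, $K$ is the standard normal density and $B(x,r)=[x-r,x+r]$. Constants $c,C>0$ may change from line to line. Put

$$T=\log(1/b),\qquad \rho=h\log(1/h),\qquad \kappa=(K_h-h^4)_+ .$$

For small $h$, the function $\kappa$ vanishes outside $[-\rho,\rho]$, is bounded by $h^{-1}$ and is $h^{-2}$-Lipschitz. Also $\int\kappa\to1$.

For a measure $\nu$ on $[0,1]$ let $k_\nu=\kappa*\nu$. Given $\theta\in[0,1]$, let $z_x(u)=\theta+(x-u)/b$ and

$$D_x=\int k_\mu(z_x(u))\,\mu(du),\qquad w_x(du)=\frac{k_\mu(z_x(u))}{D_x}\mu(du),\qquad S_n(u)=\int\frac{k_\mu(z_x(u))}{D_x}\mu(dx),$$

where the quotients are $0$ if $D_x=0$. The population weights $w_x$ are carried by $B(x,2b)$, and $\int w_x(E)\mu(dx)=\int_ES_n\,d\mu$. We use two conditions, the first of which is a form of Stone's condition [15].

**(C)** $\mu\{x:D_x<h^{1+\varepsilon}\}\to0$ for every $\varepsilon>0$, and $(S_n)$ is uniformly $\mu$-integrable.

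**(I)** Along some subsequence, $D_x/h^2\to\infty$ and $S_n\to0$ in $\mu$-measure.

Next we describe the designs. Let $G_t(x)$, $t\ge0$, $x\in\mathbb R$, be the continuous centred Gaussian field with

$$\operatorname{cov}(G_t(x),G_{t'}(y))=C_{t\wedge t'}(x-y),\qquad C_t(u)=\int_0^t(1-e^r|u|)_+\,dr .$$

Note that $0\le C_t(u)\le\log_+(1/|u|)$. Let $\mathcal F_t$ be generated by the field up to time $t$. For $0<\gamma<\sqrt2$ put

$$m_t=e^{\gamma G_t-\gamma^2t/2},\qquad M^t(dx)=\lim_{r\to\infty}\frac{m_r(x)}{m_t(x)}dx,\qquad M=M^0=m_tM^t .$$

Let $M_0$ be the restriction of $M$ to $[0,1]$. The *lognormal design of dimension* $s=1-\gamma^2/2$ is $\mu=M_0/M([0,1])$. It is drawn once, and the sample is then drawn from it.

The measure $M$ is Kahane's multiplicative chaos. We use the following standard facts (see [1], [9], [10]).

**(F1)** The increments $G_{t+r}-G_t$, $r\geq 0$, are independent of $\mathcal F_t$. Their restrictions to sets at mutual distance at least $e^{-t}$ are independent. The field $(G_{t+r}-G_t)(y\pm e^{-t}z)$ has the law of $G_r(z)$, and $\mathbb EM^t(dx)=dx$.

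**(F2)** Let $\mathbb P_x$, the law *rooted* at $x$, be that of $G_t=\tilde G_t+\gamma C_t(\cdot-x)$, where $\tilde G$ has the original law. Then $\mathbb E\int\Phi(x,G)M(dx)=\int\mathbb E_x\Phi(x,G)\,dx$ for measurable $\Phi\ge0$. Under $\mathbb P_x$ we have $M=e^{\gamma^2C_\infty(\cdot-x)}\tilde M$, where $\tilde M$ is the chaos of $\tilde G$.

**(F3)** Almost surely $M$ has no atoms and charges every interval. For $M$-almost every $x$, $G_t(x)/t\to\gamma$ and $\log M(B(x,r))/\log r\to s$. For $0<q<2/\gamma^2$ and bounded $r$,
$$\mathbb EM(B(0,r))^q\le Cr^{q-q(q-1)\gamma^2/2}.$$

**(F4)** We have $\operatorname{var}(G_t(x)-G_t(y))\le2e^t|x-y|$. Hence the oscillation of $G_t$ on an interval of length $r$, divided by $(e^tr)^{1/2}$, has a uniformly Gaussian tail. The same holds for $G_t-G_{t'}$, $t'<t$. In particular, along integers $t$, the largest oscillation of $G_t$ on subintervals of $[-1,2]$ of length $6e^{-t}$ is almost surely $o(t)$.

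Two consequences will be needed. By scaling, $M(B(y,e^{-t}))=e^{-t}m_t(y)e^{O_P(1)}$. Thus, as $r\to0$,

$$M(B(y,r))=r^{s+o_P(1)}\ \text{ under }\mathbb P_y,\qquad M(B(y,r))=r^{2-s+o_P(1)}\ \text{ under }\mathbb P_x,\ x\ne y.\tag{3}$$

Also, for $0<\lambda<\sqrt2$, $\varepsilon>0$ and an interval $J\subset[0,1]$, almost surely for all large integers $t$,

$$\#\{y\in J\cap6e^{-t}\mathbb Z:\ G_t(y)\ge(\lambda-\varepsilon)t\}\ge e^{(1-\lambda^2/2-\varepsilon)t}.\tag{4}$$

Indeed, (F3) with $\gamma=\lambda$ and Egorov's theorem give a subset of $J$ of Hausdorff dimension at least $1-\lambda^2/2$ on which $G_t/t\to\lambda$ uniformly. Its lower box dimension is no smaller, and (F4) passes to the grid.

**The location parameter.** For lognormal designs it suffices to prove (C) or (I) almost surely for each deterministic $\theta\in(0,1)$. To see this, put $\xi=G_1(0)$. Then $M=e^{\gamma\xi C_1}\bar M$, with $\bar M$ independent of $\xi$. Multiplying a design by a function bounded above and below changes $D_x$ and $S_n$ by bounded factors. So (C) and (I) depend only on $(\bar M,\theta)$. By Fubini's theorem, the condition in question then holds almost surely for Lebesgue almost every $\theta$.

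Given $\bar M$, the mean of $\mu$ is a smooth function of $\xi$. Its derivative $\gamma\operatorname{cov}_\mu(X,C_1(X))$ is negative, since $C_1$ decreases strictly on $[0,1]$. The mean therefore has a conditional density and avoids the exceptional null set. The same absolute continuity transfers statements that hold in probability and are unaffected by bounded factors.

### 2.2. Asymptotic properties

We work under the following assumptions, which include the choices made in the simulations of [4] for the kernel, the location and the bandwidth.

$(A_1)$ : $K$ and $H$ are standard normal, $\sigma>0$ is fixed, and $\theta_n$ is the sample mean.

$(A_2)$ : $h=cn^{-\alpha}$ with $c>0$ and $0<\alpha<1/3$.

**Theorem 2.1.** *Assume $(A_1)$–$(A_2)$. Let $\mu$ be any design on $[0,1]$ and let $\theta$ be its mean.*

*(a) If (C) holds, then $R_n\to0$ for every conditional density. Condition (C) holds whenever $\mu$ has a density.*

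*(b) If (I) holds, then for each $\varepsilon>0$ there is a Borel set $E$ with $\mu(E)<\varepsilon$ and*
$$\limsup_n\ \mathbb E\int\sum_iW_i(x)1_E(X_i)\,\mu(dx)=1.$$
*If $f(\cdot|x)$ equals a density $g_1$ on $E$ and a density $g_0$ off $E$, then $\limsup R_n\ge(1-\varepsilon)\|g_1-g_0\|_1$.*

**Proof.** With probability tending to one, $|\theta_n-\theta|\le h^{3/2}$. On this event, uniformly in $z$,

$$K_h(z+\theta_n-\theta)=(1+o(1))\kappa(z)+O(h^4).\tag{5}$$

Consider $n^{-2}\sum_{i,j}1_E(X_i)\kappa(z_x(X_i)-X_j)$. Its diagonal part is at most $1/(nh)=o(h^2)$. The rest has mean $(1-1/n)D_xw_x(E)$ and variance at most $CD_x/(nh)$. Hence, uniformly over $E$ and over $x$ with $D_x\ge h^2$, the denominator of (2) is $n^2D_x(1+o_P(1))$ and

$$\sum_iW_i(x)1_E(X_i)=w_x(E)+o_P(1).\tag{6}$$

(a) Limits in this part are in probability, with $x$ drawn from $\mu$. For continuous $g$ we have $\int g\,dw_x\to g(x)$. Approximating $1_E$ by such functions and using uniform integrability gives $w_x(E)\to1_E(x)$.

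Write $f_x=f(\cdot|x)$. Since $L^1(\mathbb R)$ is separable, $[0,1]$ splits into countably many Borel sets on each of which $f_x$ varies by at most a given $\varepsilon$ in norm. By (6), the set containing $x$ receives weight tending to one. So $\bar f=\sum_iW_i(x)H_h*f_{X_i}$ satisfies $\|\bar f-f_x\|_1\to0$.

Moreover $\sum W_i^2\le\max W_i=O_P(1/(nhD_x))=o_P(h)$. Computing the variance given the covariates shows that $\|\hat f_n-\bar f\|_2\to0$. Finally,

$$\tfrac12\|\hat f_n-f_x\|_1=\int(f_x-\hat f_n)_+\le\int_{|y|>L}f_x+\|\bar f-f_x\|_1+\sqrt{2L}\,\|\hat f_n-\bar f\|_2 .$$

Bounded convergence gives $R_n\to0$.

If $\mu$ has a density $g$, then $D_x/b$ is the convolution of $g$ with an approximate identity, so it tends to $g$ in $L^1$. This gives the first part of (C). The points $x$ with $D_x\ge\eta b$ and $g(x)\le L$ contribute at most $L/\eta$ to $S_n(u)$. The other points contribute at most their $\mu$-measure to $\int S_nd\mu$. This gives uniform integrability.

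(b) Along the subsequence, $\int S_nd\mu\to1$. The sets $E_n=\{S_n>1\}$ therefore satisfy $\mu(E_n)\to0$ and $\int_{E_n}S_nd\mu\to1$. Let $E$ be their union over a sufficiently sparse further subsequence, and apply (6). Along it $\|\bar f-g_1\|_1\to0$ in probability, while Jensen's inequality gives $R_n\ge\mathbb E\int_{E^c}\|\bar f-g_0\|_1\,d\mu$. ■

The argument in (a) also shows that the classical estimator is consistent for every design on $[0,1]$. Its weights satisfy $\sum W_i1_E(X_i)\to1_E(x)$ by [6], and $\max W_i=O_P(1/(nh))$.

The next lemma is the usual moment estimate behind Kahane's criterion.

**Lemma 2.1.** *Let $\gamma^2/2<a\le1$. There is $q\in(1,2]$ with the following property. Let $k\ge0$ be continuous and supported in $[-1,2]$, with $\int_Ik\le L|I|^a$ for all intervals $I$. Then $\|\int k\,dM\|_q\le CL$. Moreover, $\mathbb P(\int k\,dM<\eta)\to0$ as $\eta\to0$, uniformly over such $k$ with $\int k\ge1/L$.*

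**Proof.** Choose $q$ with $q\gamma^2/2<a$. For $r\ge t$, split $\int k\,(m_{r+1}-m_r)/m_t\,dx$ over intervals $I$ of length $e^{-r}$. Given $\mathcal F_r$, the terms are centred, the even ones are independent, and so are the odd ones. By the von Bahr–Esseen inequality [2] and Jensen's inequality, the $q$-th absolute moment of the sum is at most

$$C\sum_I\Big(\int_Ik\Big)^qe^{q(q-1)\gamma^2r/2}\le CL^qe^{-(q-1)(a-q\gamma^2/2)r}.$$

Summing the norms over $r=t,t+1,\dots$ gives $\|\int k\,dM^t-\int k\|_q\le CLe^{-ct}$. The first claim is the case $t=0$. For the second, fix $t$ large and use $\int k\,dM\ge(\min_{[-1,2]}m_t)\int k\,dM^t$. ■

From now on $\theta\in(0,1)$ is deterministic. Let $\Lambda_x$ be the image of $b^{-1}M^T$ under $u\mapsto z_x(u)$. By (F1) and (F2), under $\mathbb P_x$,

$$\Lambda_x=e^{\gamma^2C_\infty(\cdot-\theta)}\tilde\Lambda,\tag{7}$$

where $\tilde\Lambda$ has the original law of $M$. For $x\in[2b,1-2b]$, the image of $w_x$ under $z_x$ is proportional to $m_T(u)k_{M_0}(z)\Lambda_x(dz)$, where $u=x-b(z-\theta)$.

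**Theorem 2.2.** *Assume $(A_1)$–$(A_2)$ and let $s>1/2$. Almost every lognormal design of dimension $s$ satisfies (C). For such a design, $R_n\to0$ for every conditional density.*

**Proof.** Here $\gamma<1$. Fix $a\in(1/2,s)$, so that $a>\gamma^2/2$, and put $\tau=(3/2-a)T$. Write $N_\nu(x)=\int k_\nu\,d\Lambda_x$. All auxiliary parameters range over countable sets.

*Step 1: averaging over $x$.* Fix an interval $J\subset[0,1]$ and $\delta>0$. Let $\mathcal G$ be generated by $\mathcal F_\tau$ and by the field at distance at least $\delta$ from $J$. Call $\phi=\phi_n\ge0$ *local* if $\phi(x)$ is determined by $\mathcal G$ and the field on $B(x,5e^{-\tau})$. Let $\mathbb E'_x$ denote expectation with $\mathcal G$ frozen and the increments after time $\tau$ rooted at $x$.

Suppose that $\phi$ is local, that $\mathbb E_x'\phi(x)\le\omega$ on $J$, and that $\int_I\phi\,dM\le h^c$ whenever $|I|\le e^{-\tau}$. Then, for large $n$,

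$$\mathbb P\Big(\int_J\phi\,dM>2\omega\int_Jm_\tau\,dx+12h^{c/2}\Big)\le12\exp(-h^{-c/2}).\tag{8}$$

Indeed, cut $J$ into intervals $I$ of length at most $e^{-\tau}$. Given $\mathcal G$, the variables $\chi_I=h^{-c}\int_I\phi\,dM\in[0,1]$ fall into twelve classes of independent variables. They satisfy $\mathbb E(e^{\chi_I}|\mathcal G)\le\exp(2\mathbb E(\chi_I|\mathcal G))$. Now (8) follows from (F2) and Markov's inequality.

By $(A_2)$ and the Borel–Cantelli lemma, almost surely

$$\limsup_n\int_J\phi\,dM\le2\omega M(J).\tag{9}$$

Let $A_0=\{x:M(B(x,r))\le r^a\text{ for all }r\le e^{-\tau}\}$. By (F3), $M_0(A_0^c)\to0$. If $0\le\phi\le1$, we may apply (9) to $\phi1_{A_0}$. So for such $\phi$, (9) holds without the hypothesis on $\int_I\phi\,dM$.

*Step 2: regular points.* Given $L>2$, let $A$ be the set of $x\in A_0\cap[2b,1-2b]$ for which $M^T(B(x,3b))\le Lb$ and $\gamma(G_T-G_\tau)$ oscillates by at most $\log(L/2)$ on $B(x,2b)$.

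Under rooting, $M^T(B(x,3b))/b$ has a fixed law. The oscillation is tight by (F4), since the drift varies by at most $2\gamma$. Thus (9) gives $\limsup_nM_0(A^c)\to0$ as $L\to\infty$.

By (F4), almost surely for large $n$, the field $\gamma G_\tau$ oscillates by at most $\log2$ on every interval of length $4b$ in $[0,1]$. Hence

$$L^{-1}\le m_T(u)/m_T(x)\le L\qquad(x\in A,\ |u-x|\le2b).\tag{10}$$

*Step 3: the denominator.* Let $\nu_{J,l}$ be the restriction of $M_0$ to the points $v$ that lie at distance at least $2/l$ from $J\cup\{\theta\}$ and satisfy $M(B(v,r))\le r^a$ for all $r\le1/l$. This measure is $\mathcal G$-measurable for $\delta=1/(2l)$. It satisfies $\nu_{J,l}(I)\le C_l|I|^a$, and so does its convolution with $\kappa$. As $l\to\infty$ it increases to the restriction of $M_0$ to $J^c$.

Take for $J$ each half of $[0,1]$, and take $l$ so large that $\nu_{J,l}$ has mass at least $1/l$. We have $N_{M_0}\ge N_{\nu_{J,l}}$, and $\Lambda_x\ge\tilde\Lambda$ by (7). Lemma 2.1 and (9), applied to the indicator of $N_{\nu_{J,l}}<\eta$, give

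$$\lim_{\eta\to0}\limsup_nM_0\{x:N_{M_0}(x)<\eta\}=0 .$$

If $x\in A$ and $N_{M_0}(x)\ge\eta$, then (10) gives $D_x\ge c\eta L^{-3}M(B(x,b))$, with $c$ depending on $M([0,1])$. By (F3), this proves the first part of (C).

*Step 4: a bound uniform in the kernel.* For $v\in[0,1]$ put $\phi_v(x)=1_A(x)\int\kappa(z-v)\Lambda_x(dz)$. Since $\gamma<1$, (7) gives

$$\mathbb E_x'\phi_v(x)\le\omega(v):=\int\kappa(z-v)\max(1,|z-\theta|^{-\gamma^2})\,dz\le C|v-\theta|^{-\gamma^2}.$$

For fixed $u$ and $v$, the points $x$ with $\kappa(z_x(u)-v)>0$ lie in an interval of length $2b\rho$. By the definition of $A$ and Fubini's theorem, the $M$-integral of $\phi_v$ over an interval of length $b$ is therefore at most $Lh^{-1}(2b\rho)^a$. Over an interval of length $e^{-\tau}$ it is at most $h^{a-1/2+o(1)}$.

So (8) applies. As in [13], we use it simultaneously on a grid of parameters $v$, here of mesh $h^3$. Both $\phi_v$ and $\omega(v)$ are $CLh^{-2}$-Lipschitz in $v$. Almost surely, uniformly in $v\in[0,1]$,

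$$\int_J\phi_v\,dM\le2\omega(v)\int_Jm_\tau\,dx+o(1).$$

We may integrate this against $\nu'=M_0-\nu_{J,l}$, although $\nu'$ depends on the field near $J$. We obtain

$$\limsup_n\int_{J\cap A}N_{\nu'}\,dM\le CM(J)\int|v-\theta|^{-\gamma^2}\nu'(dv).\tag{11}$$

The measure $|v-\theta|^{-\gamma^2}M_0(dv)$ has finite expected mass and no atoms. Partition $[0,1]$ into sufficiently short intervals $J$ and then take $l$ large. The sum of the right sides of (11) becomes as small as we please.

*Step 5: uniform integrability.* Let $\nu=\nu_{J,l}$ and

$$N^*(u)=\frac1b\int k_\nu(z_x(u))M^T(dx),\qquad\psi(x)=\frac1b\int_{\{N^*>L'\}}k_\nu(z_x(u))M^T(du).$$

For large $n$, $k_\nu$ vanishes within $1/l$ of $\theta$. Rooting at $u$ thus multiplies $N^*(u)$ by at most $l^{\gamma^2}$, and Lemma 2.1 gives $\mathbb E'_uN^*(u)^q\le C_l$. With $\nu$ frozen, Fubini's theorem and the stationarity of $M^T$ give

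$$\mathbb E'_x\psi(x)=\mathbb E'_x\big[N^*(x)1_{\{N^*(x)>L'\}}\big]\le C_l(L')^{1-q}.$$

By (9), $\limsup_n\int_J\min(1,\psi)\,dM\to0$ as $L'\to\infty$.

Let $x\in J\cap A$ satisfy $N_{M_0}(x)\ge\eta$, where $\eta\le1$. For every Borel set $E\subset[0,1]$, (10) gives

$$w_x(E)\le\frac{L^2}\eta\Big\{N_{\nu'}(x)+\min(1,\psi(x))+\frac1b\int_{E\cap\{N^*\le L'\}}k_\nu(z_x(u))M^T(du)\Big\}.$$

Since $M(dx)\le Lm_T(u)M^T(dx)$ here, the last term in braces has $M$-integral at most $LL'M(E)$ over $J\cap A$. Choose $L$ and $\eta$, then the partition and $l$, and then $L'$. For each $\varepsilon>0$ this gives a finite $C_\varepsilon$ such that, for large $n$ and all $E$,

$$\int_ES_n\,d\mu\le\varepsilon+C_\varepsilon\mu(E).$$

This is uniform integrability. ■

**Theorem 2.3.** *Assume $(A_1)$–$(A_2)$ and let $0<s\le1/2$. Almost every lognormal design of dimension $s$ satisfies (I). For such a design and each $\varepsilon>0$, some conditional density has $\limsup R_n\ge2-\varepsilon$.*

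**Proof.** Here $1\le\gamma<\sqrt2$. Fix $x\in(0,1)$ with $x\ne\theta$, and work under $\mathbb P_x$.

*Step 1: two independent fields.* This step is valid for all $\gamma\in(0,\sqrt2)$. The measure $\tilde\Lambda$ in (7) is the chaos of

$$F_t(z)=(\tilde G_{T+t}-\tilde G_T)(x-b(z-\theta)).$$

Keep $\tilde G$ up to time $T$, and at all times outside $B(x,3b)$. Resample the rest from its conditional law and call the result $G'$. By (F1), $G'$ and $F$ are independent copies of the original field on $[-1,2]$.

Let $M'$ be the chaos of $G'$, and put $k=k_{M_0}$ and $k'=k_{M'_0}$. For large $n$ we have $3b<\rho$. By (F2), on $[-1,2]$,

$$k'(z)\le k(z)\le C|z-x|^{-\gamma^2}k'(z)\ \text{ if }|z-x|\ge2\rho,\qquad\tilde\Lambda\le\Lambda_x\le C|z-\theta|^{-\gamma^2}\tilde\Lambda .\tag{12}$$

By (F2) and (F4), uniformly in $|u-x|\le2b$,

$$m_T(u)/m_T(x)=e^{O_P(1)},\qquad b\,m_T(x)=h^{s+o_P(1)}.\tag{13}$$

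For $p\in\{1,2\}$ put $\beta_p=\gamma\sqrt{p^2+1}$ and

$$e_p=\sup_{0<\lambda<\sqrt2}\big(\beta_p\lambda-\lambda^2/2\big)-(p+1)\gamma^2/2 .$$

We claim that

$$\int k^p\,d\Lambda_x\ge h^{-e_p+o_P(1)}.\tag{14}$$

Fix a closed interval $J\subset(0,1)$ avoiding $x$ and $\theta$, and let $t=\lfloor\log(1/h)\rfloor$. Apply (4) to $(pG'+F)/\sqrt{p^2+1}$. Each point $y$ so obtained contributes at least $(c/h)^pM'(I)^p\tilde\Lambda(I)$, where $I=B(y,h/2)$. The factors $M'^t(I)/h$ and $\tilde\Lambda^t(I)/h$ are independent of the choice of points and have tight logarithms. By Markov's inequality, with probability tending to one, both exceed $h^\varepsilon$ at half of the points or more. Using (F4), the total is at least

$$h^{-(1-\lambda^2/2)}\cdot h^{1-\beta_p\lambda+(p+1)\gamma^2/2+C\varepsilon},$$

which proves (14).

Let $t^*=\lfloor\log(1/(2\rho))\rfloor$. At $y=x$ the measure $M$ is rooted and $\Lambda_x$ is not. At $y=\theta$ the roles are reversed. So in both cases (3) gives

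$$\int_{B(y,e^{-t^*})}k^p\,d\Lambda_x\le h^{-p}M(B(y,7\rho))^p\Lambda_x(B(y,7\rho))\le h^{1-(p-1)\gamma^2/2+o_P(1)}.\tag{15}$$

*Step 2: the weights leave the two roots.* Put $\Pi^*=k\Lambda_x$ and $\Pi=k'\tilde\Lambda$. Since $e_1=-(\gamma-1)^2$, (14) gives $\Pi^*(\mathbb R)\ge h^{1/4}$ with probability tending to one. By (13), $D_x/h^2\to\infty$ in probability.

Let $\Sigma=G'+F$, let $y\in\{x,\theta\}$, and consider integers $t_0\le t\le t^*$. Apply (4) with $\lambda=1/\sqrt2$ to $\Sigma/\sqrt2$, and use (F4). Outside an event whose probability tends to zero as $t_0\to\infty$, uniformly in $n$, the following hold for all these $t$:

- at least $e^{(3/4-\varepsilon)t}$ points $y_j\in6e^{-t}\mathbb Z$ have $B(y_j,e^{-t})\subset J$ and $\Sigma_t(y_j)\ge(1-\varepsilon)t$;
- $\Sigma_t(y)\le\varepsilon t$;
- $G_t'$ and $F_t$ oscillate by at most $\varepsilon t$ on intervals of length $6e^{-t}$.

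Put $Z(y)=\int_{B(y,e^{-t})}(\kappa*M'^t)\,d\tilde\Lambda^t$. Given the two fields up to time $t$, the variables $Z(y),Z(y_1),Z(y_2),\dots$ are positive, independent and identically distributed. By symmetry, $Z(y)/(Z(y)+\sum_jZ(y_j))$ has conditional mean at most $e^{-(3/4-\varepsilon)t}$. Outside a further event of probability at most $2e^{-\varepsilon t}$, it follows that

$$\Pi(B(y,e^{-t}))\le e^{-(\gamma+3/4-C\varepsilon)t}\,\Pi(J)\le e^{-(\gamma^2+1/10)t}\,\Pi(J).\tag{16}$$

The last inequality holds for small $\varepsilon$, because $\gamma+3/4-\gamma^2>0.16$ on $[1,\sqrt2)$.

For $t<t^*$, (12) gives $\Pi^*\le Ce^{\gamma^2t}\Pi$ on the annulus $e^{-t-1}<|z-y|\le e^{-t}$. Also $\Pi(J)\le\Pi^*(\mathbb R)$. Sum (16) over the annuli and use (15) for the central interval. This shows that $B(y,e^{-t_0})$ carries an arbitrarily small fraction of $\Pi^*$ in probability, as $n\to\infty$ and then $t_0\to\infty$. The case $t=t^*$ of (16), together with (12), also gives $\Pi(\mathbb R)\le2\Pi^*(\mathbb R)$ with probability tending to one.

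Draw $U$ from $w_x$ and put $z^*=z_x(U)$. Call $z$ *far* if $|z-x|\ge\delta$ and $|z-\theta|\ge\delta$. By (13), we have proved

$$\lim_{\delta\to0}\limsup_n\mathbb P_x(z^*\text{ is not far})=0 .\tag{17}$$

Moreover, for fixed $\delta$, the law of $z^*$ given the fields is, on far points, at most $O_P(1)$ times $\Pi/\Pi(\mathbb R)$.

*Step 3: a small set.* Fix $\delta \in (0,1)$ and a large integer $\ell$. Let $\mathcal T=\{\ell,\ell^2,\dots,\ell^\ell\}$, and take $n$ so large that $T\ge\ell^\ell$. For a standard Brownian motion $B$, distinct variables $B_t/\sqrt t$, $t\in\mathcal T$, have correlation at most $\ell^{-1/2}$. Hence the fraction of them exceeding a number $r$ tends in probability to $1-\Phi(r)$ as $\ell\to\infty$, where $\Phi$ is the normal distribution function.

Write $G^T_t=G_{T+t}-G_T$. Let $E_n$ be the set of $u\in[0,1]$ with at least one of the following properties.

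(i) Fewer than $0.83\,\ell$ of the times $t\in\mathcal T$ satisfy $G^T_t(u)\ge\gamma t-\sqrt t$.

(ii) For some $t\in\mathcal T$ and some $z\in[-1,2]$ with $|z-\theta|\ge\delta$ and $|z-u|\ge\delta/2$,
$$G_t(z)+G^T_t(u+b(z-\theta))\ge2t+\tfrac14\sqrt t .$$

Under $\mathbb P_u$, the process $G^T_t(u)-\gamma t$ is a standard Brownian motion. As $\Phi(1)>0.84$, the probability of (i) tends to zero with $1/\ell$.

Under $\mathbb P_u$, the left side in (ii) is a copy of the unrooted $\sqrt2G_t(z)$ plus a drift of at most $2\gamma\log(2/\delta)$. Cover $[-1,2]$ by intervals of length $e^{-t}$ and use (F4) and Borell's inequality on each. The probability of (ii) is at most

$$\sum_{t\in\mathcal T}Ce^t\exp\Big\{-\frac{(2t+\sqrt t/4-C_\delta)^2}{4t}\Big\}\le C'_\delta\sum_{t\in\mathcal T}e^{-\sqrt t/4}.$$

By (F2),

$$\lim_{\ell\to\infty}\limsup_n\mathbb EM(E_n)=0.\tag{18}$$

*Step 4: this set receives the weight.* Put $\Delta=G'-F$ and

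$$V_t(z)=G'_t(z)-F_t(z)+F_t(\theta)=\Delta_t(z)-\tfrac12\Delta_t(\theta)+\tfrac12\Sigma_t(\theta).$$

Let $\bar t=\ell^\ell$. Since $G'_{\bar t}$ is continuous and $\rho\to0$, the measure $\Pi$ agrees, up to a factor $1+o_P(1)$ as $n\to\infty$, with

$$\Pi'(dz)=e^{\gamma\Sigma_{\bar t}(z)-\gamma^2\bar t}\,\big(\kappa*(1_{[0,1]}M'^{\bar t})\big)(z)\,\tilde\Lambda^{\bar t}(dz).$$

The sum and the difference of two independent copies of a Gaussian field are independent. So if $z$ is drawn from the normalized $\Pi'$, then $(\Delta_t)_{t\le\bar t}$ is independent of $(\Sigma,z)$.

On the event that $z$ is far, the increments of $V_t(z)$ on $[\log(1/\delta),\bar t]$ therefore agree with those of a Brownian motion of variance $2+\frac12+\frac12=3$ per unit time. The value at time $\log(1/\delta)$ is tight. Since $1-\Phi(\sqrt3/2)>0.19$, the event

$$\{z\text{ is far, and fewer than }0.18\,\ell\text{ of the }t\in\mathcal T\text{ satisfy }V_t(z)\ge\tfrac32\sqrt t\}\tag{19}$$

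has probability tending to zero as $n\to\infty$ and then $\ell\to\infty$. By the last sentence of Step 2, the same holds for $z=z^*$.

Suppose that $z^*$ is far, that (19) does not occur for $z^*$, and that $U$ does not have property (i). Since $0.83+0.18>1$, some $t\in\mathcal T$ satisfies both $V_t(z^*)\ge\frac32\sqrt t$ and $G_t^T(U)\ge\gamma t-\sqrt t$. The second inequality gives $F_t(z^*)\ge\gamma t-\sqrt t-\gamma\log(1/\delta)$.

Now $U+b(z^*-\theta)=x$, $G_t^T(x)=F_t(\theta)+\gamma t$ and $G_t\ge G'_t$. As $\gamma\ge1$, for large $\ell$,

$$G_t(z^*)+G^T_t(x)\ge V_t(z^*)+F_t(z^*)+\gamma t\ge2\gamma t+\tfrac12\sqrt t-\gamma\log(1/\delta)\ge2t+\tfrac14\sqrt t .$$

Also $|z^*-U|\ge\delta/2$ for large $n$. Thus $U$ has property (ii), and $U\in E_n$.

Finally,

$$\int\min(1,S_n)\,dM_0\le M(E_n)+\int w_x(E_n^c)\,M_0(dx).$$

Take expectations using (F2), and let $n\to\infty$, then $\ell\to\infty$, then $\delta\to0$. By (17), (18) and what was just proved, the left side tends to zero in mean. In the same way, Step 2 gives $\mathbb E\int\min(1,h^2/D_x)M_0(dx)\to0$. Passing to an almost surely convergent subsequence gives (I).

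The last claim is Theorem 2.1(b), with $g_0$ and $g_1$ of disjoint supports. ■

### 2.3. The variance and the smoothing parameters

If $f(y|x)$ is bounded, the integrated variance of (1) given the covariates is asymptotic to $h^{-1}\|H\|_2^2\sum_iW_i^2(x)$. For the classical weights on a lognormal design, (F3) gives $\sum W_i^2=n^{-1}h^{-s+o_P(1)}$. The following result gives the exponent for the adjusted weights.

**Theorem 2.4.** *Assume $(A_1)$–$(A_2)$. Let $\mu$ be lognormal with $0<\gamma<\sqrt2$, and let $X$ be drawn from $\mu$ independently of the sample. In probability over the design, the sample and $X$,*

$$\sum_iW_i^2(X)=\frac{h^{-d+o_P(1)}}n,\qquad d=\begin{cases}1+\gamma^2/2,&\gamma^2\le2/5,\\ \sqrt{10}\,\gamma-2\gamma^2,&2/5\le\gamma^2\le1,\\ 2-(4-\sqrt{10})\gamma,&1\le\gamma^2<2.\end{cases}$$

*In particular $d>s$ in all cases.*

**Proof.** We keep the notation of Step 1 of the preceding proof, and first show that (14) is an equality. The exponents $e_p$ are given by the free energy of [3], [5]:

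$$e_1=-(\gamma-1)_+^2,\qquad e_2=\begin{cases}\gamma^2,&\gamma^2\le2/5,\\ \sqrt{10}\,\gamma-1-3\gamma^2/2,&\gamma^2\geq 2/5.\end{cases}$$

Since $e_1>-1$ and $e_2>0$, we have $(p-1)\gamma^2/2-1\le e_p$.

Let $q=\min(1,\sqrt2/\beta_p)$. Then $pq<2/\gamma^2$ and

$$e_p=q^{-1}-1+q\beta_p^2/2-(p+1)\gamma^2/2 .$$

For $t\le t^*$, cover $B(y,e^{-t})$ by intervals $I$ of length $\rho$, and let $3I$ be the concentric interval of triple length. Then

$$Z_{p,t}(y):=\int_{B(y,e^{-t})}(\kappa*M'^t)^p\,d\tilde\Lambda^t\le h^{-p}\sum_IM'^t(3I)^p\,\tilde\Lambda^t(I).$$

Subadditivity of the $q$-th power, independence, scaling and (F3) give

$$\mathbb E Z_{p,t}(y)^q\le C\big\{(\rho/h)^pe^{-t}(e^{-t}/\rho)^{e_p}\big\}^q.$$

By Markov's inequality, with probability tending to one, $Z_{p,t}(y)\le h^{-e_p-\varepsilon}e^{-(1+e_p)t}$ for all integers $0\le t\le t^*$ and all $y\in\{x,\theta,1/2\}$.

Let $y\in\{x,\theta\}$. Near $y$, the fields $G'_t$ and $F_t$ are at most $\varepsilon t+O_P(1)$. By (12), for $t_0\le t<t^*$ with $t_0$ fixed and large, the annulus of index $t$ contributes to $\int k^pd\Lambda_x$ at most

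$$O_P(1)\,e^{((p-1)\gamma^2/2+C\varepsilon)t}Z_{p,t}(y)\le O_P(1)\,h^{-e_p-C\varepsilon}.$$

There are $O(\log(1/h))$ annuli. The central intervals are covered by (15), and the remaining region contributes at most $CZ_{p,0}(1/2)$. So (14) is an equality. By (13),

$$\int k_\mu(z_x(u))^p\,\mu(du)=h^{s-e_p+o_P(1)},\qquad p=1,2.\tag{20}$$

By (F2) and the discussion of the location parameter, (20) also holds with $x=X$ and with $\theta$ the mean of $\mu$.

It remains to pass to the sample. Let $n\hat k_i$ be the numerator of (2), and put $k_i=k_\mu(z_x(X_i))$. By (5) and Bernstein's inequality, $|\hat k_i-k_i|\le k_i/2+h^2$ for all $i$, with probability tending to one.

The variables $k_i^2$ are at most $h^{-2}$, and by (20) their mean exceeds $h$ with probability tending to one. Since $nh^3\to\infty$, Chebyshev's inequality shows that their average is asymptotic to their mean. By (20) we also have $D_x\ge h^2$ with probability tending to one, so the denominator of (2) is $n^2D_x(1+o_P(1))$. Therefore

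$$n\sum_iW_i^2=h^{(s-e_2)-2(s-e_1)+o_P(1)}.$$

This gives $d=s+e_2-2e_1$, which is the stated formula. ■

The exponent $d$ does not depend on $\sigma$. On these designs, no fixed scale factor brings the variance down to the order attained by the classical estimator at the same bandwidth.

## 3. Numerical Comparison

Table 1 evaluates Theorems 2.2–2.4 at the bandwidth $h=n^{-1/6}$ of [4]. Its entries are rounded values of the formulas above and do not come from a simulation. The variance ratio of the adjusted to the classical estimator is $n^{(d-s)/6+o_P(1)}$.

**Table 1:** The adjusted estimator on lognormal designs.

| $s$ | $d$ | $(d-s)/6$ | Consistent for all conditional densities |
|---|---|---|---|
| 0.90 | 1.100 | 0.033 | yes |
| 0.80 | 1.200 | 0.067 | yes |
| 0.70 | 1.249 | 0.092 | yes |
| 0.60 | 1.228 | 0.105 | yes |
| 0.50 | 1.162 | 0.110 | no |
| 0.25 | 0.974 | 0.121 | no |

For $s>1/2$ we have $d>1$. A singular design thus lowers the order of the classical variance but raises that of the adjusted variance above its order for a uniform design. This happens for every bounded conditional density, however smooth.

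The inconsistency in Theorem 2.3 is obtained with a discontinuous conditional density that depends on the design. The threshold $1/2$ is proved for the lognormal family, and we do not claim that dimension alone decides consistency for an arbitrary singular design.
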